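# A Short Proof of the Regret Bound for Wireless Scheduling under Arbitrary Channel Dynamics and Feedback Delay

Claude

*Autonomous unpublished manuscript*

***Abstract*—A base-station serves $M$ of $K$ users per slot over adversarial channels, and learns the outcomes after unknown delays. Huang and Huang [1] showed that `Banker-OMD-Scheduling` has regret $O(\sqrt{MK}(\sqrt T+\sqrt{D\log D}))$ over $T$ slots with total delay $D$. We give a short, self-contained proof for the same algorithm, with explicit constants. One first-order optimality condition and one scalar inequality replace all of the mirror descent machinery. As a by-product, we show that a variant of the algorithm has regret at most $6\sqrt{MK(T+D)}$.**

***Index Terms*—wireless, scheduling, semi-bandits, delayed feedback**

## I. Introduction

A wireless scheduler often has to choose users before it knows how its earlier transmissions fared, and the channels need not follow any statistical model. For this situation, Huang and Huang [1] proposed `Banker-OMD-Scheduling`. Their main theorem [1, Theorem 6] bounds its regret by $O(\sqrt{MK}(\sqrt T+\sqrt{D\log D}))$, although the algorithm knows neither the horizon $T$ nor the total delay $D$.

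Their proof goes through the `Banker-OMD` framework [2], [3]. It analyzes an update with Legendre conjugates, an auxiliary unconstrained iterate and the three-point identity. It analyzes the mixing of earlier updates with the Pythagorean theorem and duality for Bregman divergences. It then needs a Taylor expansion of the conjugate and monotonicity of its Hessian. An induction over time and two step-size estimates are imported from [2].

In this paper, we prove the theorem without these tools. We work with one explicit function $G$ that is *affine* in the vector that the algorithm mixes. Mixing then becomes an identity, and the same two inequalities handle both the mixing and the update. The resulting terms cancel by exchanging two sums. We prove the step-size estimates as well, so no earlier result on online learning is assumed.

The non-delayed problem has regret $O(\sqrt{MKT})$ [4]. Other algorithms achieve better leading delay terms against oblivious adversaries: see [5] for $M=1$, and [6] for semi-bandits, where the bound has additional terms in the maximum delay. Another approach runs several copies of a non-delayed algorithm [7]. Esposito et al. [8] refine it by always using the free copy of smallest index. This rule gives a short route to the same rate for a different scheduler, once an anytime non-delayed bound has been proved separately. It does not cover the algorithm of [1]. Closest in spirit to our work, Lee and Orabona [9] remove conjugates from the analysis of non-delayed Tsallis-INF, while keeping Bregman divergences and Taylor's theorem.

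The idea of paying for new actions with earlier savings is due to [2], as is the counting argument in our Lemma 3. The coordinatewise maximization in our Lemma 1 is a standard device for Tsallis entropy, e.g., [10, Lemma 32]. Our contribution is the direct argument in Lemmas 1 and 2, together with the refund rule in Section V-B.

## II. Notation

Let $[K]=\{1,\dots,K\}$. Powers of vectors and inequalities between vectors are coordinatewise, and $0/0$ is read as $0$. Let

$$\mathcal X:=\Big\{x\in[0,1]^K:\ \sum_i x_i=M\Big\}.$$

This is the set of marginal vectors of random $M$-subsets of $[K]$; see [11] for an efficient sampler. By Cauchy–Schwarz, $\sum_i\sqrt{x_i}\le\sqrt{MK}$ on $\mathcal X$. For $g\in\mathbb R^K$, define

$$\Pi(g):=\operatorname*{arg\,max}_{x\in\mathcal X}\Big\{2\sum_i\sqrt{x_i}-\langle g,x\rangle\Big\}.\tag{1}$$

The maximizer is unique by strict concavity, and all its coordinates are positive. Indeed, from a point with a zero coordinate, a step of size $\epsilon$ toward a positive point of $\mathcal X$ gains order $\sqrt\epsilon$ and loses only $O(\epsilon)$.

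In the notation of [1], where $\Psi(x)=-2\sum_i\sqrt{x_i}$, we have $\Pi(g)=\nabla\bar\Psi^*(-g)$ and $x^{-1/2}=-\nabla\Psi(x)$.

**Remark.** The feasible set printed in [1] omits the constraints $x_i\le1$, which sampling requires. For example, with $M=K=2$, no delay and first reward vector $(0,1)$, the printed algorithm asks for a marginal above $1$ in the second slot. We therefore include these constraints. Our proofs apply word for word to the printed version on every instance on which it is well defined.

## III. Problem Setting

In slot $t$, the base-station serves a set $S_t$ from $\mathcal A:=\{S\subseteq[K]:|S|=M\}$, and we write $A_{t,i}:=\mathbb 1[i\in S_t]$. Simultaneously, the environment chooses rewards $r_t\in[0,1]^K$. They may be random and may depend on the whole past, but not on the current draw of $S_t$. We write $\mathbb E_t$ for expectation given $S_1,\dots,S_{t-1}$ and $r_1,\dots,r_t$.

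The values $(r_{t,i})_{i\in S_t}$ arrive, labeled by $t$, at the end of slot $t+d_t$. The integers $d_t\ge0$ are fixed in advance and are unknown to the base-station. Let $D:=\sum_{t\le T}d_t$.

**Definition 1** (Pseudo-regret)**.** *The regret over $T$ slots is*

$$\mathfrak R_T:=\max_{S\in\mathcal A}\ \mathbb E\sum_{t=1}^T\Big(\sum_{i\in S}r_{t,i}-\sum_{i\in S_t}r_{t,i}\Big).$$

Slot $s$ is *pending at $t$* if $s<t\le s+d_s$. Let $\mathfrak d_t$ be the number of such slots, and let $\mathfrak D_t:=\sum_{s\le t}\mathfrak d_s$. Slot $s$ is pending $d_s$ times, so $\mathfrak D_T\le D$.

The next two sections state the results. The appendix contains the complete proofs.

## IV. Preliminaries

Fix a comparator $y\in\mathcal X$. For $g\in\mathbb R^K$, $p\in\mathcal X$ and positive $x\in\mathcal X$, define

$$G(g,p):=\langle g,y-p\rangle+2\sum_i\sqrt{p_i},$$

$$F(x):=G(x^{-1/2},x)=\sum_i\Big(\frac{y_i}{\sqrt{x_i}}+\sqrt{x_i}\Big).$$

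Note that $G$ is affine in $g$, that $G(\mathbf 0,p)\le2\sqrt{MK}$, and that $F\ge0$. The function $F$ differs by a constant from the potential $D_\Psi(y,\cdot)$ of [1], but we do not use this fact.

**Lemma 1.** *For every $g\in\mathbb R^K$,*

$$F(\Pi(g))\le G(g,\Pi(g)).\tag{2}$$

*For every positive $x\in\mathcal X$, every $p\in\mathcal X$ and every $h\ge\mathbf 0$,*

$$G(x^{-1/2}+h,\,p)\le F(x)-\langle h,x-y\rangle+\sum_i x_i^{3/2}h_i^2.\tag{3}$$

## V. The `Banker-OMD-Scheduling` Algorithm

### A. The Regret Bound

Algorithm 1 is Algorithm 3 of [1] in our notation, with its subroutine `GreedyPick` written out in Line 2.

> **Algorithm 1:** `Banker-OMD-Scheduling` [1]
>
> **for** $t=1,2,\dots$ **do**
>
> 1. Set $\sigma_t\leftarrow\Big(\frac1{\sqrt t}+\mathfrak d_t\sqrt{\frac{\ln(1+\mathfrak D_t)}{\mathfrak D_t}}\Big)^{-1}$. Initialize the balance $v_t\leftarrow\sigma_t$ and the shortfall $b_t\leftarrow\sigma_t$.
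> 2. For each non-pending $s<t$ in increasing order, set $m_{t,s}\leftarrow\min\{v_s,b_t\}$ and subtract it from both $v_s$ and $b_t$. For pending $s$, set $m_{t,s}\leftarrow0$.
> 3. Set $x_t\leftarrow\Pi\big(\sigma_t^{-1}\sum_{s<t}m_{t,s}\,z_s^{-1/2}\big)$. Serve a random set $S_t\in\mathcal A$ with marginals $x_t$.
> 4. For each slot $s$ whose feedback now arrives, set $\tilde l_{s,i}\leftarrow(1-r_{s,i})A_{s,i}/x_{s,i}$ and $z_s\leftarrow\Pi\big(x_s^{-1/2}+\tilde l_s/\sigma_s\big)$.

From now on, $b_t$ denotes the shortfall left after Line 2. The numbers $\sigma_t$, $b_t$ and $m_{t,s}$ are non-negative and depend only on the delays. By construction,

$$b_t+\sum_{s<t}m_{t,s}=\sigma_t,\qquad\sum_{t>s}m_{t,s}\le\sigma_s.\tag{4}$$

Lemma 1 and (4) give a regret bound directly.

**Lemma 2.** *Algorithm 1 satisfies*

$$\mathfrak R_T\le\sqrt{MK}\,\Big(2\sum_{t\le T}b_t+\sum_{t\le T}\frac1{\sigma_t}\Big).$$

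The two sums are bounded by an explicit form of [2, Theorem 6], which we also prove.

**Lemma 3.** *With $L:=\sqrt{D\ln(1+D)}$,*

$$\sum_{t\le T}\frac1{\sigma_t}\le2\sqrt T+2L,\qquad\sum_{t\le T}b_t\le\sqrt T+4L.$$

Substituting Lemma 3 into Lemma 2 proves the main theorem.

**Theorem 4.** *For all $1\le M\le K$, all channel dynamics, all delays and every horizon $T$, `Banker-OMD-Scheduling` satisfies*

$$\mathfrak R_T\le\sqrt{MK}\,\Big(4\sqrt T+10\sqrt{D\ln(1+D)}\Big).$$

This is the bound $O(\sqrt{MK}(\sqrt T+\sqrt{D\log D}))$ of [1, Theorem 6]. For $D\le1$, the delay term is absorbed by $\sqrt T$.

### B. Removing the Logarithm

This subsection is not needed for Theorem 4. The logarithm arises because a pending slot keeps its whole balance locked. It disappears if a pending slot $s$ can *refund* part of that balance at the point $x_s$, which is known without feedback.

> **Algorithm 2:** Scheduling with refunds
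>
> Keep a list of deposits, initially empty. Each deposit is an amount together with a point of $\mathcal X$.
>
> **for** $t=1,2,\dots$ **do**
>
> 1. Set $c_t\leftarrow\sqrt{t+\mathfrak D_t}$ and $\sigma_t\leftarrow c_t/(1+\mathfrak d_t)$. Initialize the stake $\rho_t\leftarrow\sigma_t$.
> 2. For each pending $s$ with $\rho_s>\sigma_t$, deposit $\rho_s-\sigma_t$ at $x_s$ and set $\rho_s\leftarrow\sigma_t$.
> 3. Withdraw from the deposits until $\sigma_t$ is collected or nothing is left. Let $b_t$ be the shortfall.
> 4. If amounts $m_k$ were withdrawn at points $q_k$, serve a random set with marginals $x_t\leftarrow\Pi\big(\sigma_t^{-1}\sum_km_kq_k^{-1/2}\big)$.
> 5. For each slot $s$ whose feedback now arrives, compute $\tilde l_s$ as before and deposit $\rho_s$ at $z_s\leftarrow\Pi\big(x_s^{-1/2}+\tilde l_s/\rho_s\big)$.

**Theorem 5.** *In the setting of Theorem 4, Algorithm 2 satisfies $\mathfrak R_T\le6\sqrt{MK(T+D)}$.*

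**Remark.** A logarithmic factor is unavoidable if one assigns the slots to non-delayed copies and adds up their square-root regret bounds [8, Proposition 1].

## VI. Conclusion

We proved the regret bound of `Banker-OMD-Scheduling` from two elementary inequalities and a count of pending slots. The algorithm and its step sizes are those of [1]. The same argument shows that refunds remove the logarithmic factor.

## Appendix: Technical Proofs

Parts A–C form the entire proof of Theorem 4.

### A. Proof of Lemma 1

At $x=\Pi(g)$, the derivative of the objective in (1) in the direction $y-x$ is at most zero. This derivative is $\langle x^{-1/2}-g,\,y-x\rangle=F(x)-G(g,x)$, which proves (2).

For (3), put $w=x^{-1/2}+h$. Using $(1-w_i\sqrt{p_i})^2\ge0$, and then $\frac1{1+u}\le1-u+u^2$ for $u\ge0$, we get

$$2\sqrt{p_i}-w_ip_i\le\frac1{w_i}=\frac{\sqrt{x_i}}{1+h_i\sqrt{x_i}}\le\sqrt{x_i}-h_ix_i+x_i^{3/2}h_i^2.$$

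Add $w_iy_i$ to both sides and sum over $i$. □

### B. Proof of Lemma 2

Let $y$ be the indicator vector of a set $S$ attaining the maximum in Definition 1. Define $\tilde l_t$ and $z_t$ by Line 4 for every $t\le T$, even if the feedback arrives after $T$.

For the mixing step, apply (2) to $x_t$ and expand the affine function $G(\cdot,x_t)$ using the first part of (4). Then apply (3) with $h=\mathbf 0$:

$$\begin{aligned}\sigma_tF(x_t)&\le b_t\,G(\mathbf 0,x_t)+\sum_{s<t}m_{t,s}\,G(z_s^{-1/2},x_t)\\&\le2\sqrt{MK}\,b_t+\sum_{s<t}m_{t,s}F(z_s).\end{aligned}\tag{5}$$

For the update step, apply (2) to $z_t$, and then (3) with $h=\tilde l_t/\sigma_t$. Since $0\le\tilde l_{t,i}\le A_{t,i}/x_{t,i}$,

$$\sigma_tF(z_t)\le\sigma_tF(x_t)-\langle\tilde l_t,x_t-y\rangle+\frac1{\sigma_t}\sum_i\frac{A_{t,i}}{\sqrt{x_{t,i}}}.\tag{6}$$

Substitute (5) into (6) and sum over $t\le T$. Each $F(z_s)\ge0$ has coefficient $\sigma_s$ on the left and, by (4), at most $\sigma_s$ on the right. Dropping these terms leaves

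$$\sum_{t\le T}\langle\tilde l_t,x_t-y\rangle\le2\sqrt{MK}\sum_{t\le T}b_t+\sum_{t\le T}\frac1{\sigma_t}\sum_i\frac{A_{t,i}}{\sqrt{x_{t,i}}}.\tag{7}$$

Now take expectations, using $\mathbb E_tA_{t,i}=x_{t,i}$. We have $\langle\tilde l_t,x_t\rangle=M-\sum_{i\in S_t}r_{t,i}$ and $\mathbb E_t\langle\tilde l_t,y\rangle=M-\sum_{i\in S}r_{t,i}$, so the left side has mean $\mathfrak R_T$. On the right, $\mathbb E_t\sum_iA_{t,i}/\sqrt{x_{t,i}}=\sum_i\sqrt{x_{t,i}}\le\sqrt{MK}$. □

### C. Proof of Lemma 3

For $a_1,\dots,a_n\ge0$,

$$\sum_{j\le n}\frac{a_j}{\sqrt{a_1+\dots+a_j}}\le2\sqrt{a_1+\dots+a_n},\tag{8}$$

because the $j$-th term is at most $2\sqrt{a_1+\dots+a_j}-2\sqrt{a_1+\dots+a_{j-1}}$. Taking $a_t=1$ and $a_t=\mathfrak d_t$, and using $\mathfrak D_t\le D$, gives the first bound.

For the second, let $\tau\le T$ be the last slot with $b_\tau>0$. It exists because $b_1=1$. Lines 1–2 raise the total balance by exactly $b_t$, so $\sum_{t\le T}b_t$ equals the total balance after slot $\tau$.

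Since $b_\tau>0$, every available balance was emptied in slot $\tau$. Only $\tau$ and the slots pending at $\tau$ can still have a balance. List these slots as $s_0<\dots<s_n=\tau$, where $n=\mathfrak d_\tau\le D$. The slots $s_0,\dots,s_{j-1}$ are all pending at $s_j$, so $j\le\mathfrak d_{s_j}\le\mathfrak D_{s_j}\le D$. Therefore

$$\sum_{t\le T}b_t\le\sum_{j=0}^n\sigma_{s_j}\le\sqrt T+\sum_{j=1}^n\frac{\sqrt D}{j\sqrt{\ln(1+j)}}\le\sqrt T+4L.$$

The last step is (8) with $a_j=\ln(1+1/j)\ge1/(2j)$, whose partial sums are $\ln(1+j)$. □

### D. Proof of Theorem 5

Replacing $d_s$ by $\min\{d_s,T-s\}$ for $s\le T$ changes none of the first $T$ decisions and does not increase $D$. So assume $s+d_s\le T$. The final stake of slot $s$ is the deterministic number $\rho_s=\min_{s\le u\le s+d_s}\sigma_u$.

Give an amount $m$ at a point $q$ the *value* $mF(q)$. As in (5), $\sigma_tF(x_t)$ is at most $2\sqrt{MK}\,b_t$ plus the value withdrawn in slot $t$. By (6) with $\rho_t$ in place of $\sigma_t$, the total value deposited on behalf of slot $t$ satisfies

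$$(\sigma_t-\rho_t)F(x_t)+\rho_tF(z_t)\le\sigma_tF(x_t)-\langle\tilde l_t,x_t-y\rangle+\frac1{\rho_t}\sum_i\frac{A_{t,i}}{\sqrt{x_{t,i}}}.$$

No more value is withdrawn than is deposited. Hence (7), and with it Lemma 2, holds with $1/\rho_t$ in place of $1/\sigma_t$.

At the last slot $\tau\le T$ with $b_\tau>0$, the deposits are exhausted. At that moment, $\sum_{t\le T}b_t$ equals the total stake of $\tau$ and the pending slots. This is at most $(1+\mathfrak d_\tau)\sigma_\tau=c_\tau\le c_T$.

Finally, $\mathfrak d_u\le\mathfrak d_s+(u-s)$ for $u\ge s$, and $c_t$ is increasing. Thus

$$\frac1{\rho_s}=\max_{s\le u\le s+d_s}\frac{1+\mathfrak d_u}{c_u}\le\frac{1+\mathfrak d_s}{c_s}+\sum_{t=s+1}^{s+d_s}\frac1{c_t}.$$

Summing over $s$ and applying (8) with $a_t=1+\mathfrak d_t$ gives

$$\sum_{s\le T}\frac1{\rho_s}\le\sum_{t\le T}\frac{1+2\mathfrak d_t}{c_t}\le4c_T.$$

Therefore $\mathfrak R_T\le6\sqrt{MK}\,c_T\le6\sqrt{MK(T+D)}$. □
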